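\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Ro}{\mathcal R_0}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ba}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}

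\begin{document}
\title{On the points of upper semicontinuity and the R$_0$--radius\\
of tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hieu proved that the R$_0$ property characterizes the tensors at which the solution map of tensor complementarity problems is upper semicontinuous for all vectors, and that this property is generic. We sharpen both results. We find every point of upper semicontinuity, including those with unbounded solution sets, and show that these are exactly the points of upper-H\"older stability. We then study the distance $\rho$ from a Gaussian tensor of order $m$ and dimension $n$ to the non-R$_0$ tensors. We compute the constant $\Lambda$ in $\PP(\rho\le\eps)\sim\Lambda\eps$ and, for $m\ge3$, determine all limit laws of $\Lambda\rho$ as $n\to\infty$. A transition occurs at $m\sim\log n/\log(\pi/2)$: the limit is exponential above it, a lognormal mixture of exponentials in the critical window, and infinite below it.
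\end{abstract}

\section{Introduction}
Tensor complementarity problems \cite{SQ} extend linear complementarity problems, and the R$_0$ property governs the stability of both. Jansen and Tijs \cite{JT} showed that the solution map of the linear problem is upper semicontinuous at $(M,q)$ for all $q$ when $M$ is an R$_0$--matrix. Oettli and Yen \cite{OY} proved the converse.

Hieu \cite[Sect.~5]{H1} established this equivalence for tensors. At a single point $(\A,a)$, his necessary condition assumes that the solution set is nonempty and bounded. He also observed that the equivalence fails when only $a$ is perturbed. In \cite[Sect.~3]{H1} he proved that the set $\Ro$ of R$_0$--tensors is open and generic, asked how thin its complement $C(\Ro)$ is, and obtained $(n-1)^m\le\dim C(\Ro)\le n^m-1$. Later work treats polynomial variational inequalities \cite{H2} and polynomial complementarity problems \cite{PN}. The boundedness assumption remains in \cite[Theorem~3.2]{H2}, and the genericity statements in both papers are qualitative.

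Our first aim is to remove all assumptions from the semicontinuity theorem. We introduce block-R$_0$ tensors and prove that the solution map is upper semicontinuous at $(\A,a)$ if and only if $\A$ is block-R$_0$ and $a$ vanishes on its null blocks (Theorem~\ref{usc}). The same class gives the correct equivalence for perturbations of $a$ alone (Theorem~\ref{uscA}). Oettli and Yen also studied the points of upper semicontinuity for matrices, so we claim no priority for the case $m=2$ of these two theorems.

Our second aim is a sharp quantitative genericity theorem. The number $\rho(\A)=\dist(\A,C(\Ro))$ is the radius of the largest open ball about $\A$ on which upper semicontinuity holds for all vectors. Its inverse is the best constant in the bound for the solutions. For Gaussian $\A$ we prove
\[
\PP(\rho\le\eps)\le\Lambda\eps\,e^{Cn^{3/2}\eps},\qquad
\Lambda=2^{3/2-n}\sum_{k=1}^n\binom nk(m-1)^{\frac{k-1}2}\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)},
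\]
and we show that $\Lambda$ is optimal for every $m$ and $n$ (Theorem~\ref{tail}). Thirdly, we decide when $1/\Lambda$ is the typical size of $\rho$ in high dimension, and find the limit laws (Theorem~\ref{limit}). For each large fixed order, we show that most tensors are exponentially close to $C(\Ro)$ (Theorem~\ref{fixed}).

Several methods are borrowed. Measuring conditioning by the distance to ill-posedness is classical; see \cite{BC}. We use the Kac--Rice method \cite{AW}, and second moment estimates akin to those of Wschebor \cite{W} and Subag \cite{S} for zeros on the whole sphere. Yakir and Zeitouni \cite{YZ}, following Biskup and Louidor, obtained a Poisson limit for a minimum modulus by adding a small independent perturbation, and we adapt their idea. Explaining all the variance by one simple statistic is in the spirit of \cite{RW}. A gap between typical and average numbers of equilibria in an orthant was predicted by replica computations in \cite{Ros}.

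Section~2 collects notation and tools. Section~3 deals with upper semicontinuity. Sections~4 and~5 treat the radius in fixed and in growing dimension.

\section{Preliminaries}
\subsection{Tensor complementarity problems}
Let $m,n\ge2$ and $d=m-1$. The space $\R^{[m,n]}$ of real tensors of order $m$ and dimension $n$ carries the Frobenius norm. For $\A\in\R^{[m,n]}$ we write $F(x)=\A x^d$, that is,
$F_i(x)=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. For $a\in\R^n$ put
\[
\Sol(\A,a)=\Sol_\A(a)=\{x\ge0:\ F(x)+a\ge0,\ \langle x,F(x)+a\rangle=0\}.
\]
The tensor is R$_0$ if $\Sol(\A,0)=\{0\}$. A set-valued map is \emph{upper semicontinuous} at a point if each open set containing its value there contains its values at all nearby points. Empty values are allowed.

For nonempty $S\subset[n]$, let $\R^S$ be the corresponding coordinate subspace, $u_S$ the projection of $u$ onto it, and $S^c=[n]\setminus S$. Let $\Omega_S$ be the set of nonnegative unit vectors with support exactly $S$, and $\Omega=\bigcup_S\Omega_S$. Surface measure on $\Omega_S$ is denoted by $dx$; it is a unit mass if $|S|=1$. The closed unit ball is $\Ba$. For a unit vector $x$, the tensor $u\otimes x^{\otimes d}$ has norm $\|u\|$ and sends $x$ to $u$, and $\|\B x^d\|\le\|\B\|$ for every $\B$.

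\subsection{Gaussian tensors}
In Sections~4 and~5, a \emph{Gaussian tensor} has independent $N(0,1)$ entries, and $C,c$ denote positive absolute constants that may change from line to line. The density of $N(0,\sigma^2I)$, in any dimension, is $\varphi_\sigma$.

For a Gaussian tensor the fields $F_i$ are independent, with $\E F_i(x)F_i(y)=\langle x,y\rangle^d$. Differentiation gives the following description at $x\in\Omega_S$, in an orthonormal tangent frame. The gradient of $F_i|_{\Omega_S}$ is $\sqrt d$ times a standard Gaussian vector, and its Hessian is
\begin{equation}\label{jet}
\sqrt{d(d-1)}\,W_i-dF_i(x)I .
\end{equation}
Here $W_i$ is a GOE matrix with off-diagonal variance one, and $F_i(x)$, the gradient and $W_i$ are independent. If $|S|=k$, we write $J_x=\sqrt d\,G_x$ for the $k\times(k-1)$ matrix of the derivative of $F_S|_{\Omega_S}$ at $x$.

Put $\vol G=\sqrt{\det G^TG}$, with value $1$ if $G$ has no columns. The Gram--Schmidt lengths of the columns of a standard Gaussian matrix with $k$ rows are independent variables $\chi_k,\chi_{k-1},\dots$. Let
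\[
c_k=\E\chi_k=\sqrt2\,\Gamma(\tfrac{k+1}2)/\Gamma(\tfrac k2),\qquad v_k=c_2\cdots c_k,\qquad v_1=1.
\]
Then $c_k\le\sqrt k$ and $c_kc_{k+1}=k$. For $k\ge2$ one has $c_k\ge1$ and $\E\chi_k^{-1}=c_k/(k-1)$. In particular,
\begin{equation}\label{volG}
\E\vol G_x=v_k,\qquad \E(\vol G_x)^2=k!\le C\sqrt k\,v_k^2 .
\end{equation}
We use three more standard facts.
\begin{itemize}
\item[(G1)] A GOE matrix $W$ of size at most $n$ satisfies $\E\|W\|^j\le(C\sqrt n)^j$ for $j\le n$.
\item[(G2)] With probability at least $1-e^{-n}$, a Gaussian tensor of order $j$ has norm at most $C\sqrt{nj\log(2j)}$ as a multilinear form. (Take a union bound over $\frac1{2j}$-nets of the sphere.)
\item[(G3)] Gebelein's inequality \cite[Chap.~10]{J}: if $X,X'$ are jointly Gaussian standard vectors whose cross-covariance matrix has operator norm at most $\beta$, then $\operatorname{Cov}(f(X),h(X'))\le\beta\|f(X)\|_{L^2}\|h(X')\|_{L^2}$.
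\end{itemize}

\section{Points of upper semicontinuity of the solution map}
This section describes where $\Sol$ is upper semicontinuous, and for which tensors $\Sol_\A$ is upper semicontinuous on $\R^n$.

\subsection{Block-R$_0$ tensors}
\begin{definition}
A nonempty set $I\subset[n]$ is a \emph{null block} of $\A$ if every nonzero $x\in\R^I_+$ satisfies $F_I(x)=0$ and $F_j(x)>0$ for all $j\notin I$. The tensor is \emph{block-R$_0$} if the support of each nonzero element of $\Sol(\A,0)$ lies in a null block.
\end{definition}

Evaluation at a coordinate vector shows that distinct null blocks are disjoint. The R$_0$--tensors are the block-R$_0$ tensors without null blocks. Put $I(y)=\{i:F_i(y)=0\}$. For $y\in\Sol(\A,0)$ this set contains the support of $y$.

\begin{lemma}\label{block}
Suppose that $F_{I(y)}$ vanishes on $\R^{I(y)}$ for every nonzero $y\in\Sol(\A,0)$. Then $\A$ is block-R$_0$, and these sets $I(y)$ are its null blocks.
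\end{lemma}
\begin{proof}
Fix such a $y$, and let $I=I(y)$ and $U=\{z\in\R^I_+\setminus\{0\}:F(z)\ge0\}$. Each $z\in U$ belongs to $\Sol(\A,0)$ and has $I(z)\supset I$. Since $y\in\R^{I(z)}$, the hypothesis at $z$ gives $I(z)\subset I$. So $F_j(z)>0$ for $j\notin I$. Thus $U$ is nonempty, open and closed in the connected set $\R^I_+\setminus\{0\}$, and $I$ is a null block. Conversely, a null block $I$ equals $I(y)$ for any nonzero $y\in\R^I_+$.
\end{proof}

\begin{lemma}\label{far}
Let $\A$ be block-R$_0$, $(\B^k,b^k)\to(\A,a)$, $x^k\in\Sol(\B^k,b^k)$ and $\|x^k\|\to\infty$. Then there is a null block $I$ such that, along a subsequence, $x^k\in\R^I_+$ and $F_j(x^k)+a_j>0$ for all $j\notin I$.
\end{lemma}
\begin{proof}
We may assume $x^k/\|x^k\|\to y$. By homogeneity $y\in\Sol(\A,0)$, so $y$ is supported in a null block $I$. For $j\notin I$, both $(\B^k(x^k)^d+b^k)_j$ and $F_j(x^k)+a_j$, divided by $\|x^k\|^d$, tend to $F_j(y)>0$. Complementarity gives $x^k_j=0$ for large $k$.
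\end{proof}

\subsection{Necessary and sufficient conditions}
\begin{theorem}\label{usc}
For every $(\A,a)\in\R^{[m,n]}\times\R^n$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\Sol$ is upper semicontinuous at $(\A,a)$;
\item[\rm(b)] there are $\gamma,\kappa>0$ such that, for all $(\B,b)$ near $(\A,a)$,
\[\Sol(\B,b)\subset\Sol(\A,a)+\gamma(\|\B-\A\|+\|b-a\|)^\kappa\,\Ba;\]
\item[\rm(c)] there is $R>0$ such that $\Sol(\B,b)\subset\Sol(\A,a)+R\,\Ba$ for all $(\B,b)$ near $(\A,a)$;
\item[\rm(d)] $\A$ is block-R$_0$, and $a_I=0$ for every null block $I$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (b) implies (c). Suppose that (d) fails; we show that (a) and (c) fail. By Lemma~\ref{block} there are a unit vector $y\in\Sol(\A,0)$ and $i\in I:=I(y)$ such that $F_i+a_i$ does not vanish identically on $\R^I$. Choose $z^k\in\Omega_I$ with $z^k\to y$ and $F_j(z^k)>0$ for $j\notin I$. If $F_i\not\equiv0$ on $\R^I$, require also $F_i(z^k)\ne0$.

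For each $k$ we claim that $\dist(sz^k,\Sol(\A,a))\to\infty$ as $s\to\infty$. Otherwise there are $x^s\in\Sol(\A,a)$ with $x^s/s\to z^k$ along a sequence $s\to\infty$. For large $s$, complementarity gives $x^s\in\R^I$ and $F_i(x^s)+a_i=0$. If $F_i\equiv0$ on $\R^I$, this says $a_i=0$. If not, it gives $F_i(z^k)=0$. Both are excluded, and the claim holds.

Choose $s_k\ge k$ so that this distance is at least $k$ and $F_j(s_kz^k)+a_j>0$ for $j\notin I$. The tensors
\[
\B^k=\A-\big(F_I(z^k)+s_k^{-d}a_I\big)\otimes(z^k)^{\otimes d}
\]
tend to $\A$, and $s_kz^k\in\Sol(\B^k,a)$. Hence (c) fails. The open set $\R^n\setminus\{s_kz^k:k\ge1\}$ shows that (a) fails.

Now assume (d). In the situation of Lemma~\ref{far} one has $F_I(x^k)+a_I=0$, so $x^k\in\Sol(\A,a)$ along a subsequence. Consequently there is $R$ such that
$\Sol(\B,b)\setminus R\,\Ba\subset\Sol(\A,a)$ for all $(\B,b)$ near $(\A,a)$.
The function $f(x)=\|\min\{x,F(x)+a\}\|$ has zero set $\Sol(\A,a)$, and
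\[
f(x)\le R^d\|\B-\A\|+\|b-a\|\qquad\text{for }x\in\Sol(\B,b)\cap R\,\Ba .
\]
Compactness now gives (a). If $\Sol(\A,a)$ is empty, then so are the nearby solution sets, and (b) holds. Otherwise the {\L}ojasiewicz inequality for continuous semi-algebraic functions \cite[Corollary~2.6.7]{BCR} gives $\dist(x,\Sol(\A,a))\le\gamma_0f(x)^\kappa$ on $R\,\Ba$, and (b) follows.
\end{proof}

The next statement contains the equivalence of \cite[Sect.~5]{H1}, and shows that one vector suffices to test it.

\begin{corollary}
Suppose that $a$ has no zero entry, or that $\Sol(\A,a)$ is bounded (possibly empty). Then $\Sol$ is upper semicontinuous at $(\A,a)$ if and only if $\A$ is R$_0$.
\end{corollary}
\begin{proof}
If $I$ is a null block and $a_I=0$, then $\Sol(\A,a)$ contains all $x\in\R^I_+$ of large norm. So under either hypothesis, condition (d) reduces to the R$_0$ property.
\end{proof}

\begin{theorem}\label{uscA}
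The following are equivalent: {\rm(a)} $\Sol_\A$ is upper semicontinuous on $\R^n$; {\rm(b)} $\Sol_\A$ is upper semicontinuous at $0$; {\rm(c)} $\A$ is block-R$_0$.
\end{theorem}
\begin{proof}
Suppose that (c) fails. Lemma~\ref{block} provides $y,I,i,z^k$ as in the last proof, with $F_i(z^k)\ne0$. Put $s_k=\|F_I(z^k)\|^{-1/(2d)}\to\infty$ and $b^k=-s_k^dF_I(z^k)\to0$. Then $s_kz^k\in\Sol_\A(b^k)\setminus\Sol_\A(0)$, and these points form a closed set. So (b) fails.

Assume (c). If (a) fails, there are an open set $V\supset\Sol_\A(a)$, vectors $b^k\to a$ and points $x^k\in\Sol_\A(b^k)\setminus V$. The graph of $\Sol_\A$ is closed, so $\|x^k\|\to\infty$. Apply Lemma~\ref{far} and pass to a subsequence with constant support $S\subset I$. Since $F_I(x^k)=0$, we have $b^k_I\ge0$ and $b^k_S=0$. The same holds for $a$. Hence $x^k\in\Sol_\A(a)\subset V$, a contradiction.
\end{proof}

\begin{example}
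For $F(x)=(x_2^d,\,x_1^d+x_2^d)$ one has $\Sol(\A,0)=\R_+\times\{0\}$, and $\{1\}$ is a null block. Thus $\Sol_\A$ is upper semicontinuous everywhere, while $\Sol$ is upper semicontinuous at $(\A,a)$ exactly when $a_1=0$. The zero tensor, used as a counterexample in \cite{H1}, is block-R$_0$ with null block $[n]$.
\end{example}

\section{The R$_0$--radius}
This section measures the thinness of $C(\Ro)$ by the Gaussian volume of its neighborhoods.

\subsection{A formula for the radius}
\begin{proposition}\label{radius}
The radius $\rho(\A)=\dist(\A,C(\Ro))$ is given by
\[
\rho(\A)=\min\{\|F(x)-w\|:\ x\in\Omega,\ w\ge0,\ \langle x,w\rangle=0\}.
\]
It is the largest constant such that $\rho(\A)\|x\|^d\le\|a\|$ for all $a$ and all $x\in\Sol(\A,a)$.
\end{proposition}
\begin{proof}
The tensor $\A+\B$ is not R$_0$ if and only if $\B x^d=w-F(x)$ for an admissible pair $(x,w)$. The least norm of such a $\B$ is $\|F(x)-w\|$. Moreover, a unit vector $x$ lies in $\Sol(\A,a)$ if and only if $a=w-F(x)$ for an admissible pair. Homogeneity gives the second assertion.
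\end{proof}

Let $N_\eps(\A)$ count the triples $(S,T,x)$ such that $S\subset T\subset[n]$, the point $x$ is a local minimizer of $\|F_T\|$ on $\Omega_S$, $\|F_T(x)\|\le\eps$, and $F_i(x)>0$ for $i\notin T$. Then
\begin{equation}\label{count}
\rho(\A)\le\eps\iff N_\eps(\A)\ge1 .
\end{equation}
Indeed, a minimizer $x\in\Omega_S$ in Proposition~\ref{radius} gives a triple with $T=S\cup\{i:F_i(x)\le0\}$. Conversely, a triple gives the admissible pair $(x,F_{T^c}(x))$.

\subsection{Sharp genericity of $\Ro$}
From now on $\A$ is Gaussian. For $|S|=k$ we have $|\Omega_S|=2^{1-k}\pi^{k/2}/\Gamma(k/2)$. Put
\[
\lambda_k=|\Omega_S|\,2^{k-n}(2\pi)^{-k/2}d^{(k-1)/2}v_k=2^{-n}d^{(k-1)/2}c_k,\qquad
\Lambda=2\sum_{k=1}^n\binom nk\lambda_k .
\]
Let $p=\sqrt d/(1+\sqrt d)\ge\frac12$, and let $K$ be binomial with parameters $n,p$. With $c_0=0$,
\begin{equation}\label{Lam}
\Lambda=\frac{2\,\E c_K}{\sqrt d}\Big(\frac{1+\sqrt d}2\Big)^n
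\sim2\sqrt{\frac{pn}d}\Big(\frac{1+\sqrt d}2\Big)^n\qquad(n\to\infty).
\end{equation}
Let $\mu$ be the probability measure on $\Omega$ that spreads the mass $2\lambda_{|S|}/\Lambda$ uniformly over each $\Omega_S$. Let $\Q$ be the law of $(x,\A)$ with density
\[
\frac{\vol G_x}{v_k}\prod_{i\notin S}2\cdot\one\{F_i(x)>0\}\qquad(x\in\Omega_S,\ |S|=k)
\]
with respect to $\mu\otimes\PP$. Finally, put
\[
\ee=n^{-1/2}(1,\dots,1),\quad \alpha=\langle x,\ee\rangle,\quad g=\langle\ee,F(\ee)\rangle,\quad g^\circ=g-\alpha^d\langle\ee,F_S(x)\rangle .
\]
Under $\PP$ the variable $g$ is standard normal.

\begin{lemma}\label{first}
For all $\eps>0$ and $s\in(-\infty,\infty]$,
\[
\E\big[N_\eps\one\{g\le s\}\big]\le\Lambda\eps\Big(\Q(g^\circ\le s+\eps)+e^{Cn^{3/2}\eps}-1\Big).
\]
\end{lemma}
\begin{proof}
Fix $S\subset T$ with $|S|=k$ and $|T|=k+l$. Put $h=k-1$, $f=F_T|_{\Omega_S}$ and $Df(x)=\sqrt d\,G$. The critical points of $\|f\|^2$ solve $Df(x)^Tf(x)=0$. At a fixed $x$, this equation together with $\operatorname{rank}G=h-j$ defines a set of tensors of codimension $j(l+1+j)+h-j$. This exceeds $h$ if $j\ge1$. So, almost surely, $G$ is injective at every critical point.

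For $u\in\R^T$ let $\A_u=\A+(u-f(x))\otimes x^{\otimes d}$. This replaces $f(x)$ by $u$ and preserves $Df(x)$. The derivative of the critical point equation with respect to $u$ is $Df(x)^T$, which is onto. The coarea formula therefore gives the Kac--Rice identity
\begin{equation}\label{KR}
\E\sum_{x\text{ critical}}\Psi(x,\A)=\int_{\Omega_S}\E\int_{(\im G)^\perp}\frac{|\det H_u|}{d^{h/2}\vol G}\,\Psi(x,\A_u)\,\varphi_1(u)\,du\,dx
\end{equation}
for measurable $\Psi\ge0$. Here $\varphi_1$ is the density on $\R^T$, the inner integral has dimension $l+1$, and $H_u$ is the Hessian of $\frac12\|f\|^2$ at $x$ for the tensor $\A_u$. By \eqref{jet},
\[
H_u=d\,G^TG+\sqrt{d(d-1)}\,\|u\|W-d\|u\|^2I,
\]
where $W$ is a GOE matrix given $G$ and $u$. At a local minimizer with $\|u\|\le\eps$ we have $0\preceq H_u\preceq d(G^TG+\eps\|W\|I)$. Hence
\[
|\det H_u|\le d^h\sum_{j=0}^h(\eps\|W\|)^jM_{h-j},
\]
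where $M_{h-j}$ is the sum of the $\binom hj$ principal minors of $G^TG$ of size $h-j$. By Gram--Schmidt, one such minor divided by $\vol G$ has expectation
\[
\prod_{i=l+j+2}^{k+l}c_i\prod_{i=l+2}^{l+j+1}\frac{c_i}{i-1}\ \le\ \prod_{i=l+2}^{k+l}c_i\ \le\ n^{l/2}v_k .
\]
The ball $\|u\|\le\eps$ has volume at most $(2\eps)^{l+1}$, one has $\varphi_1\le(2\pi)^{-(k+l)/2}$, and the sign conditions outside $T$ have probability $2^{k+l-n}$. By (G1), the term indexed by $(S,T,j)$ contributes at most
\[
2\eps\lambda_k(2\sqrt n\,\eps)^l\binom hj(C\sqrt n\,\eps)^j .
\]
So the terms with $(l,j)\ne(0,0)$ sum to at most $\Lambda\eps[(1+2\sqrt n\eps)^n(1+C\sqrt n\eps)^n-1]$. For $l=j=0$ we keep the indicator of $\{g\le s\}$. Since $g(\A_u)=g^\circ+\alpha^d\langle\ee,u\rangle$, these terms sum to at most $\Lambda\eps\,\Q(g^\circ\le s+\eps)$.
\end{proof}

\begin{theorem}\label{tail}
For all $m,n\ge2$ and $\eps>0$,
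\[
\PP(\rho\le\eps)\le\Lambda\eps\,e^{Cn^{3/2}\eps},\qquad\text{and}\qquad\lim_{\eps\downarrow0}\frac{\PP(\rho\le\eps)}\eps=\Lambda .
\]
\end{theorem}
\begin{proof}
The inequality follows from \eqref{count} and Lemma~\ref{first} with $s=\infty$.

For the lower bound, let $M$ be the set of pairs $(x,\B)$ such that $x\in\Omega_S$ for some $S$, the vector $\B x^d$ is zero on $S$ and positive on $S^c$, and the matrix $J_x$ of $\B$ is injective. This is a manifold of dimension $n^m-1$. The projection $(x,\B)\mapsto\B$ is an immersion, with normal vectors $u\otimes x^{\otimes d}$, where $u\in\R^S$ and $u\perp\im J_x$.

Two distinct solutions $x\in\Omega_S$, $y\in\Omega_T$ impose $|S|+|T|$ independent linear conditions on $\B$, and depend on $|S|+|T|-2$ parameters. So the tensors with two unit solutions form a semi-algebraic set of dimension at most $n^m-2$. Remove the preimage of its closure from $M$. On the remaining open set $M'$, which has full measure, the projection is injective.

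Let $M_0\subset M'$ be compact. By the tubular neighborhood theorem, for small $\eps$ the map $(x,\B,u)\mapsto\B+u\otimes x^{\otimes d}$ is injective on $(x,\B)\in M_0$, $u\perp\im J_x$, $\|u\|\le\eps$. Count, over all $S$, the critical points $x$ of $\|F_S\|^2$ on $\Omega_S$ with $\|F_S(x)\|\le\eps$ and $(x,\A_0)\in M_0$, where $\A_0$ is $\A_u$ at $u=0$. This count is at most $\one\{\rho\le\eps\}$. On $M_0$ we have $H_u\to dG^TG$ uniformly as $u\to0$. So, by \eqref{KR}, the count has expectation
$\Lambda\eps\,[\Q((x,\A_0)\in M_0)+o(1)]$. Exhausting $M'$ by compact sets completes the proof.
\end{proof}

\begin{remark}
One has $\dim C(\Ro)=n^m-1$, because $C(\Ro)$ has measure zero and contains all tensors with $a_{11\cdots1}=0$ and $a_{i1\cdots1}\ge0$ for $i>1$. Theorem~\ref{tail} gives the Gaussian size of this hypersurface. By \eqref{Lam}, $\Lambda\sim\sqrt{2n}$ for matrices, whereas $\Lambda$ grows exponentially in $n$ for every $m\ge3$.
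\end{remark}

\section{The radius in high dimension}
Throughout this section $n\to\infty$, and $m\ge3$ may vary with $n$. Put
\[
\Delta=(1-p)\sqrt{\frac{2n}\pi}\,\Big(\frac{2p}\pi\Big)^{d/2}.
\]

\begin{theorem}\label{limit}
\begin{itemize}
\item[\rm(a)] If $\Delta\to\infty$, then $\Lambda\rho\to\infty$ in probability.
\item[\rm(b)] If $\Delta\to\Delta_0\in[0,\infty)$, then for every $t>0$, with $g$ standard normal,
\[
\PP(\Lambda\rho>t)\longrightarrow\E\exp\big(-t\,e^{\Delta_0g-\Delta_0^2/2}\big).
\]
\end{itemize}
\end{theorem}

Fix $\eta>0$. Since $e^{-\sqrt d}\le p^d\le1$ and $(1-p)^2\ge1/(4d)$, case (a) holds when $m\le(1-\eta)\log n/\log(\pi/2)$. When $m\ge(1+\eta)\log n/\log(\pi/2)$, we have $\Delta\to0$ and the limit is the standard exponential law. Every $\Delta_0$ occurs for a suitable choice of $n$ as a function of $m$.

\subsection{The shift of one Gaussian coordinate}
Let $X$ have independent coordinates, each equal to $0$ with probability $1-p$ and half-normal otherwise. On $\{X\ne0\}$, the measure $\mu$ has density $c_{|S|}/\E c_K\le C$ with respect to the law of $X/\|X\|$. Also $\E X_i=p\sqrt{2/\pi}$ and $\E X_i^2=p$. Let $x\in\Omega_S$ and $y\in\Omega_T$ be independent with law $\mu$. By Bernstein's inequality, each of
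\begin{equation}\label{conc}
\alpha^2-\frac{2p}\pi,\qquad\langle x,y\rangle-\frac{2p}\pi,\qquad\frac{|S^c|}n-(1-p),\qquad\frac{|S^c\cap T^c|}n-(1-p)^2
\end{equation}
exceeds $s\in(0,1]$ in absolute value with probability at most $Ce^{-cns^2}$.

\begin{lemma}\label{shift}
Suppose $\liminf\Delta>0$. Under $\Q$ one has $g^\circ=(1+o(1))\Delta+g'$, where $o(1)$ tends to zero in probability and $\E_\Q(g')^2\le2$. If also $d\to\infty$, then $g'$ converges in law to $N(0,1)$.
\end{lemma}
\begin{proof}
Put $g'=g-\alpha^d\langle\ee,F(x)\rangle$, so that $g^\circ-g'=\alpha^dn^{-1/2}\sum_{i\notin S}F_i(x)$. Under $\Q$, given $x$, the summands are independent and half-normal. The hypothesis forces $d=O(\log n)$. So \eqref{conc} with $s=n^{-1/4}$ gives $g^\circ-g'=(1+o(1))\Delta$.

For fixed $x$, under $\PP$, the variable $g'$ has variance $1-\alpha^{2d}$ and is independent of $F(x)$. Gaussian regression gives $g'=\langle G_x,B\rangle+g''$, where $g''$ is independent of $(F(x),G_x)$ and the matrix $B$ has squared Frobenius norm at most $\min\{1,d\alpha^{2d-2}\}$. Under $\Q$, the law and the independence of $g''$ are unchanged. The weight $\vol G_x$ is invariant under signed permutations of rows and of columns, and is homogeneous of degree one in each column. So under $\Q$ the entries of $G_x$ are centered and uncorrelated, with variance $\E\chi_k^3/(kc_k)=(k+1)/k\le2$. Both assertions about $g'$ follow.
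\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}(a)]
Let $\eps=t/\Lambda$ with $t$ fixed. Since $m\ge3$, \eqref{Lam} gives $n^{3/2}\eps\to0$. By Lemmas~\ref{first} and~\ref{shift},
\[
\PP(\rho\le\eps)\le\PP(g>\Delta/2)+t\,\Q(g^\circ\le\Delta/2+\eps)+o(1)\to0 .\qedhere
\]
\end{proof}

\subsection{A second moment estimate}
In this subsection and the next, $\Delta\to\Delta_0<\infty$. Then $n(2/\pi)^d\le O(de^{\sqrt d})$. Hence $d\to\infty$ and, eventually,
\begin{equation}\label{dlarge}
d\,(0.65)^d\le n^{-0.9}.
\end{equation}
Since $\Lambda\ge2\lambda_n\ge(\sqrt d/2)^{n-1}$, both $(C\log d)^n$ and every fixed power of $nm$ are $\Lambda^{o(1)}$.

Put $\sigma=\Lambda^{-3/4}$ and $\psi=\sqrt{2\pi(1+\sigma^2)}\,\varphi_\sigma$ on $\R$. For $x\in\Omega_S$, $|S|=k$, define
\[
L(x)=\frac{\vol G_x}{v_k}\prod_{i\in S}\psi(F_i(x))\prod_{i\notin S}2\cdot\one\{F_i(x)>0\},\qquad Z=\int L\,d\mu .
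\]
Then $\E L(x)=1$. Let $\Q_\sigma$ be the law with density $L$ with respect to $\mu\otimes\PP$. It differs from $\Q$ only in the law of the independent component $F_S(x)$, whose entries are now centered normal with variance at most $\sigma^2$. In particular, $g^\circ$ has the same law under both.

For distinct $x\in\Omega_S$ and $y\in\Omega_T$ we write $q=\langle x,y\rangle$, $r=q^d$, $k=|S|$ and $k'=|T|$.

\begin{lemma}\label{pair}
Let $\beta=d(0.65)^d$ if $q\le0.65$, and $\beta=1$ otherwise. Then
\[
\E L(x)L(y)\le(1+C\sqrt n\,\beta)\Big(1-\frac{r^2}{(1+\sigma^2)^2}\Big)^{-|S\cap T|/2}\Big(1+\frac2\pi\arcsin r\Big)^{|S^c\cap T^c|}.
\]
\end{lemma}
\begin{proof}
First omit the two volume factors. The pairs $(F_i(x),F_i(y))$ are independent, and each has correlation $r$. An index in $S\cap T$ contributes $(1-r^2/(1+\sigma^2)^2)^{-1/2}$. An index in $S^c\cap T^c$ contributes $1+\frac2\pi\arcsin r$. Every other index contributes $1$, by symmetry under a change of sign. Let $\E^*$ denote expectation after reweighting by the normalized product of all these factors. It remains to prove
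\begin{equation}\label{vv}
\E^*[\vol G_x\vol G_y]\le(1+C\sqrt n\,\beta)v_kv_{k'} .
\end{equation}

Let $\zeta=(F(y)-rF(x))/\sqrt{1-r^2}$, a standard vector independent of $F(x)$. We have $\E^*\zeta_i^2\le1$ for $i\in S$. Indeed, for $i\in T$ the weight is a centered Gaussian function, which decreases variances. For $i\notin T$, sign symmetry removes the indicator and the value is $1$.

Suppose $k\ge2$. Choose the tangent frame at $x$ so that all its vectors but the first are orthogonal to $y$. The corresponding columns of $G_x$ are independent of $(F(x),F(y))$. After a choice of sign, the first column is
\[
\kappa\zeta_S+\sqrt{1-\kappa^2}\,\xi,\qquad0\le\kappa\le\min\{1,\sqrt d\,q^{d-1}/\sqrt{1-r^2}\}\le C\beta,
\]
where $\xi$ is standard and independent of $F(x)$, $F(y)$ and the other columns. Replace the first column by $\xi$ to get $\tilde G_x$, and by $\zeta_S$ to get $G'_x$. Then
\[
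\vol G_x\le\vol\tilde G_x+\kappa\vol G'_x .
\]
Rotation invariance of the other columns gives $\E^*(\vol G'_x)^2=k!\,\E^*\|\zeta_S\|^2/k\le k!$. For $k=1$ take $\tilde G_x=G_x$ and $\kappa=0$. Do the same at $y$.

The pair $(\tilde G_x,\tilde G_y)$ is independent of $(F(x),F(y))$, so the reweighting does not change its law. For unit tangent vectors $v,v'$,
\[
d^{-1}\E\,\partial_vF_i(x)\,\partial_{v'}F_i(y)=q^{d-1}\langle v,v'\rangle+(d-1)q^{d-2}\langle v,y\rangle\langle v',x\rangle .
\]
Different rows are independent, and passing to $\tilde G_x$ changes one entry of each row by at most $2\kappa$ in $L^2$. So the cross-covariance of $\tilde G_x$ and $\tilde G_y$ has norm at most $C\beta$. Apply (G3) to $\vol\tilde G_x\vol\tilde G_y$ and the Cauchy--Schwarz inequality to the other three products. With \eqref{volG}, this gives \eqref{vv}.
\end{proof}

\begin{lemma}\label{second}
For every $\vartheta\ge0$, uniformly,
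\begin{equation}\label{close}
\iint_{r>1/d,\ \|x-y\|\ge\vartheta}\E L(x)L(y)\,d\mu\,d\mu\le\frac{\Lambda^{-1+o(1)}}{\max\{\vartheta,\sigma\}} .
\end{equation}
Moreover, $Z-\Theta\to0$ in $L^2$, where $\Theta=e^{\Delta_0g-\Delta_0^2/2}$.
\end{lemma}
\begin{proof}
The diagonal has positive measure only at coordinate vectors. There the volume factors equal $1$, and Lemma~\ref{pair} remains valid.

Let $\theta=\|x-y\|$, so that $r\le e^{-d\theta^2/2}$. If $r>1/d$, then $d\theta^2\le2\log d$, and therefore $1-r/(1+\sigma^2)\ge(d\theta^2+\sigma^2)/(C\log d)$. Lemma~\ref{pair} gives
\[
\E L(x)L(y)\le\Lambda^{o(1)}(d\theta^2+\sigma^2)^{-k'/2}.
\]
A ball of radius $\theta$ has uniform probability at most $C^n\theta^{k'-1}$ in $\Omega_T$. Sum over dyadic shells, starting at radius $\max\{\vartheta,\sigma/\sqrt d\}$. The uniform average over $y\in\Omega_T$ of $(d\theta^2+\sigma^2)^{-k'/2}\one\{\theta\ge\vartheta\}$ is then at most $C^nd^{-(k'-1)/2}/\max\{\vartheta,\sigma\}$. Since $\mu(\Omega_T)\le2^{1-n}\sqrt n\,d^{(k'-1)/2}/\Lambda$, summation over $T$ proves \eqref{close}.

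We split $\E Z^2$ into three parts. The pairs with $r>1/d$ contribute $o(1)$, by \eqref{close} with $\vartheta=0$. The pairs with $q>0.65$ and $r\le1/d$ have measure at most $Ce^{-cn}$, by \eqref{conc} and $2/\pi<0.64$. Their integrand is at most $C\sqrt n\,e^{Cn/d}$, so they also contribute $o(1)$. For $q\le0.65$, Lemma~\ref{pair} and \eqref{dlarge} give
\[
\E L(x)L(y)\le(1+o(1))\exp\big(\tfrac2\pi\,r\,|S^c\cap T^c|\big).
\]
If $d\ge5\log n$, the exponent is $o(1)$. Otherwise apply \eqref{conc} with $s=n^{-1/4}$. The exponent is $(1+o(1))\Delta^2$ outside a set of measure $Ce^{-c\sqrt n}$, and it is at most $n^{0.1}$ on that set. Thus $\limsup\E Z^2\le e^{\Delta_0^2}=\E\Theta^2$.

Finally, $\E Z\Theta=\E_{\Q_\sigma}\Theta$. This equals $1$ if $\Delta_0=0$. If $\Delta_0>0$, then Lemma~\ref{shift} and $|g-g^\circ|\le\|F_S(x)\|$ show that $g$ converges in law to $N(\Delta_0,1)$ under $\Q_\sigma$. By Fatou's lemma, $\liminf\E Z\Theta\ge e^{\Delta_0^2}$. Hence $\E(Z-\Theta)^2\to0$.
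\end{proof}

\subsection{The limit law}
\begin{proof}[Proof of Theorem~\ref{limit}(b)]
Put $\delta=\Lambda^{-1/100}$, so that $\sigma=\delta^{75}$ and $\eps:=t/\Lambda=t\delta^{100}$. By (G2), with probability tending to one the first two derivatives of $F$ are bounded by $1/\delta$ on $\Ba$. We work on this event. For $x\in\Omega_S$ let
\[
Y_\sigma(x)=\vol J_x\;\varphi_\sigma(F_S(x))\prod_{i\notin S}\one\{F_i(x)>0\}.
\]
By the definition of $\lambda_k$,
\begin{equation}\label{YL}
Y_\sigma(x)\,dx=\tfrac12\Lambda(1+\sigma^2)^{-k/2}L(x)\,d\mu(x).
\end{equation}

\emph{Step 1: good points.} Call $x\in\Omega_S$ \emph{good} if $x_i\ge\delta$ on $S$, $F_i(x)\ge\delta$ on $S^c$, $\|J_xv\|\ge\delta\|v\|$ for all $v$, and $\|F_S(x)\|\le\delta^{74}$. Under $\Q_\sigma$, the first, second and fourth conditions fail with probability $O(n^{3/2}\delta)$. If the third fails, some column of $G_x$ is within $\sqrt n\,\delta$ of the span of the others. This has $\PP$-probability $O(n^{3/2}\delta)$, hence $\Q_\sigma$-probability $o(1)$ by \eqref{volG} and the Cauchy--Schwarz inequality. So the points that are not good contribute $o(\Lambda)$ to $\E\int Y_\sigma\,dx$.

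\emph{Step 2: discretization.} At a good point $x$ use the chart $y(v)=\sqrt{1-\|v\|^2}\,x+v$ on the tangent space of $\Omega_S$, and put $f(v)=F_S(y(v))$. For $\|v\|\le\delta^3$ we have $y(v)\in\Omega_S$, $F_i(y(v))\ge\delta/2$ on $S^c$, and $Df(v)=J_x+O(\delta^2)$. Therefore
\[
\vol Df(v)=(1+o(1))\vol J_x,\qquad\|f(v)-f(0)\|\ge\delta\|v\|/2 .
\]
Call $\{y(v):\|v\|\le\delta^{72}\}$ the \emph{core} of $x$. Every good point within $\delta^4$ of $x$ has the same support and, by the last inequality, lies in the core. On the core,
\begin{equation}\label{lin}
f(v)=f(0)+J_xv+O(\delta^{143}),\qquad\|f(v)\|=O(\delta^{71}).
\end{equation}

Choose, by a semi-algebraic selection, a maximal family of good points $x^j\in\Omega_{S_j}$ at mutual distances at least $\delta^4$. Their cores are disjoint and cover all good points. Let $\nu_j\in\R^{S_j}$ be a unit normal to $\im J_{x^j}$, and $\tau_j=\langle\nu_j,F(x^j)\rangle$. The error in \eqref{lin} changes $\|f\|^2/\sigma^2$ by $O(\delta^{64})$. The image of $\{\|v\|\le\delta^{72}\}$ under $J_{x^j}$ contains the ball of radius $\delta^{73}$ in $\im J_{x^j}$, and this radius is much larger than $\|f(0)\|+\sigma\sqrt n$. A change of variables gives, uniformly in $j$,
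\begin{equation}\label{core}
\int_{\text{core of }x^j}Y_\sigma\,dx=(1+o(1))\,\varphi_\sigma(\tau_j).
\end{equation}
The same holds with $2\sigma$ in place of $\sigma$. If $|S_j|=1$, the core is a point and \eqref{core} is immediate. By Step~1, \eqref{YL} and Lemma~\ref{second},
\begin{equation}\label{sum}
\frac2\Lambda\sum_j\varphi_\sigma(\tau_j)-\Theta\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: separation.} If $|\tau_j|>\sigma\sqrt{\log d}$, then $\varphi_\sigma(\tau_j)\le2d^{-3/8}\varphi_{2\sigma}(\tau_j)$. Since $\E\int Y_{2\sigma}\,dx\le\Lambda/2$, we may discard these indices without affecting \eqref{sum}.

Suppose that two remaining points satisfy $\langle x^i,x^j\rangle^d>2/d$. The product of their cores then lies in $\{r>1/d,\ \|x-y\|\ge\delta^4/2\}$. By \eqref{core}, the integral of $Y_\sigma(x)Y_\sigma(y)$ over this set is at least $c/(\sigma^2d)=\Lambda^{3/2-o(1)}$. By \eqref{close} and \eqref{YL}, its expectation is at most $\Lambda^{1.04+o(1)}$. So, with probability tending to one, there is no such pair.

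\emph{Step 4: an independent perturbation.} Let $\A'$ be an independent Gaussian tensor with associated map $F'$. Given $\A$, the variables $\xi_j=\langle\nu_j,F'(x^j)\rangle$ are standard normal, with correlations at most $2/d$ in absolute value. Let $N'$ count the remaining indices with
\[
|\tau_j+\sigma\xi_j|\le(1-\delta)\eps .
\]
These events have conditional probabilities $(1+o(1))2\eps\varphi_\sigma(\tau_j)$. These tend to zero uniformly, and by \eqref{sum} their sum is $t\Theta+o(1)$ in probability. Fix $\ell$. At arguments of size $O(\sqrt{\log d})$, the joint density of $\ell$ distinct variables $\xi_j$ is $1+O_\ell(d^{-1}\log d)$ times the product of the marginals. So the $\ell$-th conditional factorial moment of $N'$ is $(t\Theta)^\ell+o(1)$ in probability. It follows that $N'$ converges in law to a variable $\Pi$ that is Poisson with mean $t\Theta$ given $\Theta$.

We may assume that $F'$ obeys the same derivative bounds as $F$. On the core of $x^j$,
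\[
(F+\sigma F')_{S_j}(y(v))=w_j+J_{x^j}v+O(\delta^{143}),\qquad w_j=(F+\sigma F')_{S_j}(x^j),\quad\|w_j\|\le2\delta^{74}.
\]
The affine part has least norm $|\tau_j+\sigma\xi_j|$, attained at some $\|v\|\le2\delta^{73}$. Its norm is at least $\delta^{73}/2$ on the boundary of the core. The components of $F+\sigma F'$ outside $S_j$ stay positive. So each index counted by $N'$ yields a local minimizer inside its own core with value at most $\eps$. Thus $N:=N_\eps(\A+\sigma\A')\ge N'$ with probability tending to one.

\emph{Step 5: conclusion.} The tensor $\A+\sigma\A'$ has the law of $\sqrt{1+\sigma^2}\,\A$. Lemma~\ref{first} gives $\limsup\E N\le t=\E\Pi$. Step~4 gives $\liminf\PP(N\ge\ell)\ge\PP(\Pi\ge\ell)$ for every $\ell\ge1$. Since $\E N=\sum_{\ell\ge1}\PP(N\ge\ell)$, these two facts force
\[
\PP(N\ge1)\to\PP(\Pi\ge1)=1-\E e^{-t\Theta}.
\]
By \eqref{count}, the left side equals $\PP(\sqrt{1+\sigma^2}\,\Lambda\rho\le t)$. The limit is continuous in $t$ and $\sigma\to0$, so the theorem follows.
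\end{proof}

\subsection{Tensors of fixed order}
A fixed order falls under Theorem~\ref{limit}(a). If it is large, $1/\Lambda$ still gives almost the right exponential rate.

\begin{theorem}\label{fixed}
For every $\eta>0$ there is $m_0$ such that, for each fixed $m\ge m_0$,
\[
\PP(1\le\Lambda\rho\le e^{\eta n})\to1\qquad(n\to\infty).
\]
\end{theorem}
\begin{proof}
Only the upper bound remains. Let $D=\{x\in\Omega_{[n]}:\alpha\le0.9\}$, with uniform probability $\bar\mu$. Since $\sqrt{2/\pi}<0.9$, the set $D$ has at least half the measure of $\Omega_{[n]}$ for large $n$. Write $x=\alpha\ee+z$ and $y=\alpha'\ee+z'$ with $z,z'\perp\ee$, and $q=\langle x,y\rangle$. Split $F=F^0+F^1$, where $F^0$ collects the terms of degree at most two in $z$. The two fields are independent, and $F^0$ has the law of $\sum_{j\le2}\binom dj^{1/2}\alpha^{d-j}\mathcal H_jz^j$ with independent Gaussian tensors $\mathcal H_j$ of order $j+1$.

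There is $\omega=\omega(d)>0$, tending to zero as $d\to\infty$, such that for $x,y\in D$ and $b\in\R$:
\begin{itemize}
\item[(i)] $\sup_D\|F^0\|^2\le\omega n$ with probability tending to one;
\item[(ii)] $\Var(F_i^0(x)-bF_i^0(y))\le\omega(\|x-y\|^2+(1-b)^2)$;
\item[(iii)] $|\E F_i^1(x)F_i^1(y)|\le\omega|\langle z,z'\rangle|^3$ if $q\le0.9$.
\end{itemize}
Indeed, (i) and (ii) follow from (G2) and the formula for $F^0$, whose coefficients and their derivatives are exponentially small in $d$ for $\alpha\le0.9$. The covariance in (iii) is the remainder of the second order Taylor expansion of $q^d$ at $\alpha\alpha'$.

Let $d$ be large, and put $\eps=(2e^{\eta/2}/\sqrt d)^n$. Condition on an $F^0$ satisfying (i), and define
\[
\bar L(x)=\varphi_\eps(F(x))\big/\E[\varphi_\eps(F(x))\mid F^0].
\]
Add independent $N(0,\eps^2)$ variables to $F^1_i(x)$ and $F_i^1(y)$, and let $\bar r$ be the correlation of the sums. Their variances lie in $[\frac12,1+\eps^2]$. Comparing the joint normal density with the product of its marginals gives
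\begin{equation}\label{cond}
\E[\bar L(x)\bar L(y)\mid F^0]\le(1-\bar r^2)^{-n/2}e^{2\omega n|\bar r|}.
\end{equation}

For $q\le0.9$, (iii) bounds the right side by $\exp(C\omega n|\langle z,z'\rangle|^3)$. As for \eqref{conc}, Bernstein's inequality gives $\bar\mu^{\otimes2}(|\langle z,z'\rangle|>s)\le Ce^{-cns^2}$. So for small $\omega$ this bound is uniformly integrable and tends to $1$ in probability. These pairs contribute at most $1+o(1)$ to the integral of \eqref{cond}.

Now let $q=\cos\phi>0.9$. We have
\[
\Var(F_i(x)-bF_i(y))=1-q^{2d}+(b-q^d)^2\ge\tfrac14\big(\|x-y\|^2+(1-b)^2\big).
\]
By (ii), the corresponding variance for $F^1$ is at least $(1-4\omega)(1-q^{2d})$. Minimizing over $b$ gives $1-\bar r^2\ge(1-5\omega)(1-q^{2d}+\eps^2)$ for large $n$. The density of $\phi$ is at most $C\sqrt n\,2^n\sin^{n-2}\phi$. So these pairs contribute at most
\[
C\sqrt n\,(2e^{C\omega})^n\int_{\cos\phi>0.9}(1+q^2+\dots+q^{2d-2})^{-(n-2)/2}\frac{d\phi}{\sin^2\phi+\eps^2}.
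\]
The sum in parentheses is at least $5$ for large $d$, and at least $de^{-\omega}$ when $\phi\le\phi_0(d)$. The range $\phi>\phi_0$ contributes $o(1)$, because $2e^{C\omega}<\sqrt5$. The rest is at most $Cd\sqrt n\,(2e^{C\omega}/\sqrt d)^n/\eps$, which is $o(1)$ once $C\omega<\eta/2$.

Hence $\int\bar L\,d\bar\mu\to1$ in probability. Under the weight $\bar L(x)$, the vector $F(x)$ is normal with covariance at most $\eps^2I$ and mean of norm at most $\eps\sqrt n$. So the points with $\|F(x)\|>n\eps$ contribute at most $2/n$ to the expected integral. With probability tending to one, some $x\in D$ therefore has $\|F(x)\|\le n\eps$, and then $\rho\le n\eps$. By \eqref{Lam}, $n\eps\Lambda\le e^{\eta n}$ for large $d$ and $n$.
\end{proof}

\section{Conclusions}
Null blocks determine every point at which the solution map is upper semicontinuous or upper-H\"older stable. The non-R$_0$ tensors form a hypersurface whose Gaussian size is given exactly by $\Lambda$. For $m\ge3$ and $n\to\infty$, the typical distance to this hypersurface has order $1/\Lambda$ precisely when $\Delta$ stays bounded. We have not determined the exact exponential rate of $\rho$ for a fixed order, nor a typical upper bound for small orders such as $m=3$.

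\end{document}
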